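# Gate Disagreements Make SGD Spontaneously Stochastic: A Universal Separation Law for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two trainings of a ReLU network that differ by a tiny perturbation can end at visibly different predictors, and experiments suggest that the kind of perturbation hardly matters. We prove such a universality law for online stochastic gradient descent (SGD) on Gaussian inputs of large dimension $d$. The network has any fixed depth and widths, all layers are trained, labels are noisy, and the ratio of step size to batch size is of order $1/d$. Perturbations of size $o(1/d)$ grow by at most a constant factor. Every vanishing perturbation that tilts a first-layer unit by much more than $1/d$ makes the runs separate along one and the same deterministic curve. This curve is the only solution of a non-Lipschitz matrix equation that leaves zero immediately. The law holds on every bounded time interval for one hidden layer, and up to a degeneracy time for deeper networks.

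It follows that, with the data held fixed, the zero-noise limit of training is random, with a law that does not depend on the noise. The trained network is also completely noise sensitive. When a growing number but vanishing fraction of the examples is deleted at random, no polynomial whose degree is small compared with that number explains a positive fraction of the variance. This rules out influence functions and linear datamodels for a single run. The same mechanism prevents two units of one network from becoming clones for $e^{cd}$ steps, as long as their scales remain controlled.

## 1 Introduction

Finite-batch SGD and gradient flow treat nearly identical ReLU units differently. Zhao et al. (2026) traced the difference to the inputs on which the two gates disagree, which have probability $\delta/\pi$ for units at angle $\delta$. In their planar two-unit model, with batch size $b$ and step size $\eta$, a small *disagreement budget* $b\delta/\eta$ means that such inputs are unlikely to be sampled, and the network loses plasticity. Their theorem leaves open what a sampled disagreement does, and what happens in larger models.

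The same question arises for a unit and its copy in a second training run. There it decides whether training is reproducible and whether a model can be attributed to its data. Summers and Dinneen (2021) found that changing one bit of the initialization produces about as much variability as other sources of randomness. Kwok et al. (2025) found that the divergence between perturbed runs is not exponential in time. We ask whether it obeys a law of its own.

We work in the standard high-dimensional scaling of online learning, where $\eta/b$ is of order $1/d$ and training uses order $d$ samples. The budget $b\delta/\eta\asymp d\delta$ is then a threshold. Below it, the runs stay together. Above it, they separate to a macroscopic distance, and their limiting joint behavior retains no trace of the size, direction or type of the perturbation. Instability by itself would be compatible with a few very influential examples whose effects add up. Universality is what excludes this.

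**Mechanism.** A disagreeing input updates one of the two units and leaves out the other. The update has length of order $d^{-1/2}$ and is almost orthogonal to the current weights, so $J$ disagreements leave an angle of order at least $\sqrt{J/d}$. That angle is also the rate of further disagreements. Hence $J$ grows like $j^2/d$ over $j$ samples. In the limit, the squared separation obeys a matrix version of $\dot q=\sqrt q$. The scalar equation has many solutions from zero, but only one of them leaves zero at once. We show that the matrix equation has the same property and that SGD selects that solution.

**Contributions.**

- **A universal separation law** (Theorem 1) for ReLU networks of any fixed depth, with a threshold at perturbation size $1/d$.
- **Spontaneous stochasticity** (Theorem 2). For fixed data and a fixed test input, the first-layer outputs have a nondegenerate Gaussian zero-noise limit, the same for weight noise and for random deletions.
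- **A limit on data attribution** (Theorem 3). We compute the asymptotic error of the best polynomial datamodel over a range of degrees that extends to any $o(\cdot)$ of the number of deletions.
- **Repulsion of clones** (Theorem 4) at any width and under any sequence of noisy tasks. In high dimension a large budget suffices to separate two units.

## 2 Related Work

The results draw on work about cloned units, algorithmic stability, high-dimensional limits and noise sensitivity.

**Clones and gate boundaries.** Cloned units form invariant sets that can trap training (Joudaki et al., 2026), and gradient noise can attract SGD to such sets (Chen et al., 2023). The disagreement budget is due to Zhao et al. (2026), and our proof below the threshold adapts their device of stopping at the first disagreement. Li et al. (2026) compare the derivative of a discrete ReLU training run with its response to finite perturbations and with the sensitivity of gradient flow. Here the effect comes from the variance of the disagreeing updates, which gradient flow omits.

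**Stability and reproducibility.** Hardt et al. (2016) proved stability bounds for SGD on smooth losses. Bassily et al. (2020) constructed a nonsmooth convex loss on which one example triggers a long sequence of orthogonal steps. Theirs is the closest earlier instability mechanism that we know. It yields a worst-case bound, whereas we determine the exact limit for ordinary networks on random data. Shamir et al. (2020) report that smooth activations improve reproducibility.

**High-dimensional limits and spontaneous stochasticity.** The equations for one run go back to Saad and Solla (1995), with rigorous versions by Goldt et al. (2019) and Ben Arous et al. (2022). For two runs on the same data the limiting equation loses uniqueness, so a selection principle is needed. Randomness that survives a zero-noise limit is studied in turbulence (Lorenz, 1969; Bernard et al., 1998; Le Jan and Raimond, 2002). A square-root equation for the distance between two copies also appears in the mean-field theory of binary recurrent networks (van Vreeswijk and Sompolinsky, 1998). Our uniqueness proof ends with Krasnosel'skii's (1964) argument for monotone concave operators.

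**Data attribution.** Influence functions and datamodels predict retraining by a linear function of the inclusion indicators (Koh and Liang, 2017; Ilyas et al., 2022). Saunshi et al. (2023) related their error to noise stability, in the sense of Benjamini et al. (1999). Ilyas and Engstrom (2025) introduced attribution for a single deterministic run and obtained nearly exact predictions for smooth training procedures. We prove noise sensitivity for ReLU training itself.

## 3 Setting and Main Results

**Model, task, and training.** Let $x\sim N(0,I_d)$ and $y=y_*(Ux)+\nu\xi$. Here $U\in\mathbb R^{m_*\times d}$ has orthonormal rows, $y_*$ is a fixed measurable function of polynomial growth, $\nu>0$, and $\xi\sim N(0,1)$ is independent of $x$. With $\sigma(v)=\max\{v,0\}$ and $\sigma'(0)=0$, the network is

$$f_\theta(x)=F(Wx;a),\qquad F(h;a)=g_a(\sigma(h+\beta)),\qquad \theta=(W,a).$$

The matrix $W\in\mathbb R^{m\times d}$ has rows $w_i$. The map $g_a$ is a fully connected ReLU network with biases and a scalar affine output, and $a$ collects its parameters together with $\beta$. Depth, widths and $m_*$ stay fixed as $d\to\infty$. If $g_a$ is affine there is one hidden layer, and then the biases may be omitted.

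For $\ell=\frac12(F-y)^2$ put $\psi=\nabla_h\ell$ and $\chi=\nabla_a\ell$, so that $\nabla_W\ell=\psi x^\top$. Batch $n$ consists of fresh samples with indices in $I_n=\{nb+1,\dots,(n+1)b\}$, and

$$\theta_{n+1}=(1-\eta\lambda)\theta_n-\frac\eta b\sum_{j\in I_n}\omega_j\nabla\ell(\theta_n;x_j,y_j).\tag{1}$$

We fix $\lambda\ge0$ and $\tau=\eta d/b>0$, and allow any $b=o(d/\log d)$, including $b=1$. The *mask* $\omega_j\in\{0,1\}$ records which examples are kept. It has *density* $\mu\in(0,1]$ if $d^{-1}\sum_{j\le td}\omega_j\to\mu t$ for every $t$. Ordinary SGD has $\omega\equiv1$.

Write $\theta(t)=\theta_{\lfloor t/\eta\rfloor}$, and let $\mathcal F_n$ be generated by the first $n$ batches. The norm $|\cdot|$ is Euclidean or Frobenius, and $\|\cdot\|$ is the norm of $L^2(N(0,I_d))$. The angle between the lines spanned by $w$ and $w'$ is $\delta(w,w')\in[0,\pi/2]$. Constants $c,C>0$ do not depend on $d$ or $b$.

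**Initialization.** Fix a hidden unit and prescribe an on/off state for every gate in the earlier layers. The unit's preactivation then becomes an affine function of $h$. Call $a$ *regular* if none of these finitely many functions is identically zero. Regular parameters form an open set of full measure.

For regular $a$, the deeper preactivations are nonzero when the first layer is silent, so $g_a$ is affine near $0$. Call $a$ *live* if it is regular and $\alpha=\nabla g_a(0)$ has no zero entry. With one hidden layer, every $a$ is regular and $\alpha$ is the vector of output weights. With further hidden widths $m_2,m_3,\dots$, independent centered Gaussian parameters are live with probability $\prod_{l\ge2}(1-2^{-m_l})$.

Define the statistics

$$s(\theta)=(M,\Sigma,a),\qquad M=WU^\top,\qquad \Sigma=W(I-U^\top U)W^\top.$$

Theorems 1–3 assume that $s(\theta_0)$ converges to some $s_0=(M_0,\Sigma_0,a_0)$ with $\Sigma_0\succ0$ and $a_0$ live. Independent $N(0,1/d)$ entries of $W$ give $M_0=0$ and $\Sigma_0=I$. The state $\theta_0$ may also be a pretrained checkpoint.

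**One run.** Given $s$, take independent $u\sim N(0,I_{m_*})$, $z\sim N(0,\Sigma)$ and $\xi$. Put $h=Mu+z$ and $y=y_*(u)+\nu\xi$. With $B=\lambda I+\mu\,\mathbb E[\psi z^\top]\Sigma^{-1}$, the usual limiting equations are

$$\dot M=-\lambda M-\mu\,\mathbb E[\psi u^\top],\qquad \dot a=-\lambda a-\mu\,\mathbb E\chi,\qquad \dot\Sigma=-B\Sigma-\Sigma B^\top+\mu\tau\,\mathbb E[\psi\psi^\top].\tag{2}$$

They have a unique solution $s_t$ in the open set $\{\Sigma\succ0,\ a\text{ regular}\}$, with lifetime $T_*>0$. For one hidden layer, $T_*=\infty$ (Appendix B).

**Two runs.** Call $Q\in\mathbb R^{m\times m}$ *admissible* at time $t$ if

$$G=\begin{pmatrix}\Sigma_t&\Sigma_t-Q\\ \Sigma_t-Q^\top&\Sigma_t\end{pmatrix}\succeq0 .$$

Draw $(z,z')\sim N(0,G)$ and one common pair $(u,\xi)$. Let $\psi,\psi'$ be the signals at $h=M_tu+z$ and $h'=M_tu+z'$, both with parameters $a_t$. The separation equation is

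$$\dot Q=-B_tQ-QB_t^\top+\mu\tau N_t(Q),\qquad N_t(Q)=\mathbb E[\psi(\psi-\psi')^\top],\qquad Q(0)=0.\tag{3}$$

It is solved by $Q\equiv0$. A *splitting solution* is an admissible solution that does not vanish identically on any interval $[0,t]$ with $t>0$.

**Theorem 1 (Universal separation).** Consider two runs of (1) on the same samples, with $|\theta_0-\theta_0'|\to0$. Suppose their masks have density $\mu$ and, for every $t$, differ in $o(d)$ of the first $td$ positions. Fix $T<T_*$.

**(a) The law.** Equation (3) has exactly one splitting solution $Q$ on $[0,T_*)$. It is symmetric and positive definite for $t>0$, and $ct^2I\preceq Q(t)\preceq Ct^2I$ for small $t$. The corresponding quantity

$$D(t)=\mathbb E\big(F(h;a_t)-F(h';a_t)\big)^2$$

is positive for $t>0$ unless $F(\cdot\,;a_t)$ is constant.

**(b) Above the threshold.** Suppose that either

1. $d\cdot\delta(w_i(0),w_i'(0))\to\infty$ for some $i$; or
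2. for every $t>0$, the number of $j\le td$ with $\omega_j\ne\omega_j'$ tends to infinity.

Then, in probability and uniformly for $t\le T$, the statistics of both runs converge to $s_t$, and

$$W(t)W'(t)^\top\to M_tM_t^\top+\Sigma_t-Q(t),\qquad \|f_{\theta(t)}-f_{\theta'(t)}\|^2\to D(t).\tag{4}$$

In particular, $(W-W')(W-W')^\top\to2Q$.

**(c) Below the threshold.** If $\omega=\omega'$ and $d\,|\theta_0-\theta_0'|\to0$, then with probability tending to one no gate disagrees up to time $T$, and $\sup_{t\le T}|\theta(t)-\theta'(t)|\le C|\theta_0-\theta_0'|$.

By conditioning and passing to subsequences, the theorem also covers random initial states and masks that are independent of the data and satisfy the hypotheses in probability.

Thus tilting one unit by $d^{-0.99}$ has the same limiting effect as tilting all units by $1/\log d$. Part (c) shows that infinitesimal perturbations are barely amplified, so linearizing the training run does not reveal the separation. For smooth activations, the distance bound in (c) holds for every vanishing perturbation while the parameters stay bounded (Appendix C).

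The next result holds the data fixed. Let $\varepsilon_d\to0$ with $d\varepsilon_d\to\infty$. *Weight noise* adds independent $N(0,\varepsilon_d^2/d)$ variables to the entries of $W_0$. *Deletion noise* deletes each example independently with probability $\varepsilon_d$. Both have $\mu=1$.

**Theorem 2 (A random zero-noise limit).** Fix $t\in(0,T_*)$. There is a matrix $\bar W$, determined by $\theta_0$ and the data, with the following property. For either kind of noise, every such sequence $\varepsilon_d$, and an independent test input $x\sim N(0,I_d)$,

$$\operatorname{Law}\big((W(t)-\bar W)x\ \big|\ \text{data},\,x\big)\longrightarrow N(0,Q(t))$$

weakly, in probability.

**Attribution.** Now delete each example independently with probability $\varepsilon_d\to1-\mu$, where $d\varepsilon_d\to\infty$. Fix $\theta_0$, the data and $t\in(0,T_*)$. Then $\mathsf F(\omega)=f_{\theta(t)}$ is a deterministic function of the mask. To ensure integrability, set $\mathsf F=0$ when $|\theta(t)|>R_0$, where $R_0$ is any constant above the limiting value of $|\theta(t)|$. This event has vanishing probability. Define

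$$\operatorname{err}_k=\min_{\deg P\le k}\mathbb E_\omega\|\mathsf F(\omega)-P(\omega)\|^2 .$$

The coefficients of the polynomial $P$ may depend arbitrarily on the data and on the test input. Thus $\operatorname{err}_0$ is the variance of the predictor, and $\operatorname{err}_1$ is the error of the best additive attribution.

**Theorem 3 (No low-degree attribution).** If $k\to\infty$ and $k=o(d\varepsilon_d)$, then $\operatorname{err}_k\to D(t)/2$ in probability. If $\varepsilon_d\to0$, then also $\operatorname{err}_0\to D(t)/2$. In that case, provided $D(t)>0$,

$$\operatorname{err}_k/\operatorname{err}_0\to1\qquad\text{for every }k=o(d\varepsilon_d).$$

The scale $d\varepsilon_d$ is the natural limit. The number of deletions is $O(d\varepsilon_d)$ with high probability, and by inclusion–exclusion a polynomial of degree $k$ can reproduce $\mathsf F$ on all masks with at most $k$ deletions. For a constant deletion rate, the theorem says that the variance sits at bounded degrees and at degrees of order $d$, with asymptotically nothing in between.

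The last result returns to two units of one network. It is nonasymptotic.

**Theorem 4 (Repulsion of clones).** Train $\sum_i\alpha_i\sigma(w_i^\top x)$, of any width, by (1) without deletions. The labels in batch $n$ are $y_{*,n}(x_j)+\nu\xi_j$, where $y_{*,n}$ is any measurable function and may depend on earlier batches. Fix $K\ge1$ with $\tau\lambda\le K$, and put $n_0=\lceil d/b\rceil$. Choose two units with nonzero initial hidden weights, and let $\delta_n$ be their angle. Let $\zeta$ be the first step $n$ at which one of them violates one of the conditions

$$\tau\nu|\alpha_{i,n}|\ge |w_{i,n}|/K,\qquad K^{-1}\le |w_{i,n}|/|w_{i,n'}|\le K\quad\text{for }(n-n_0)_+\le n'\le n .$$

There are $c,C,\delta_*>0$, depending only on $K$, such that for $b\le cd/\log d$ and every $n_1$,

$$\mathbb P\big(\delta_n<\delta_*\text{ for some }n<\zeta\text{ with }n_0\le n\le n_1\big)\le e^{-cd\delta_0}+Ce^{-c\sqrt d}+Cn_1e^{-cd}.$$

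Here $d\delta_0$ is $\tau$ times the disagreement budget. The conditions defining $\zeta$ allow balanced units to shrink or grow exponentially in time.

## 4 The Weights Remember Every Disagreement

A batch can cancel only the part of a weight vector that lies in the span of its inputs, which is about a fraction $b/d$ of its squared length. The next lemma turns this observation into a bound that holds for arbitrary back-propagated signals. We use the following fact (Davidson and Szarek, 2001): for $b\le d$, all singular values of a standard Gaussian $b\times d$ matrix lie within $\sqrt b+v$ of $\sqrt d$ with probability at least $1-2e^{-v^2/2}$.

**Lemma 5 (Memory).** Let $V_n\in\mathbb R^{l\times d}$ be adapted, with

$$V_{n+1}=(1-\eta\lambda)V_n-\frac1d\sum_{j\in I_n}\varphi_jx_j^\top .$$

The vectors $\varphi_j\in\mathbb R^l$ may depend arbitrarily on batch $n$ and on the past. Assume $\tau\lambda\le K$. There are $c,C>0$ depending only on $l,K,L$ such that, for $b\le cd$, with probability at least $1-Ce^{-cd}$ the following holds for all $nb\le Ld$ and all $v\in\mathbb R^l$:

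$$c\,|V_n^\top v|^2\le |V_0^\top v|^2+\frac1d\sum_{j\le nb}(v^\top\varphi_j)^2\le C\,|V_n^\top v|^2.\tag{5}$$

*Proof.* Let $X_n$ be the $b\times d$ matrix of inputs in batch $n$, and let $P_n$ project onto its row space. Choose an $\mathcal F_n$-measurable $O_n\in\mathbb R^{d\times l}$ with orthonormal columns whose span contains the rows of $V_n$. The matrices $X_nO_n$ are independent and standard Gaussian. Put $u_n=4|X_nO_n|^2/d$.

The singular value bound and chi-square tail bounds give an event of probability at least $1-Ce^{-cd}$ on which, throughout the horizon, the singular values of $X_n$ lie in $[\frac12\sqrt d,\frac32\sqrt d]$, every $u_n\le\frac14$, and $\sum_nu_n\le8lL$.

On this event put $v_n=V_n^\top v$, $\varsigma=1-\eta\lambda$ and $e_n=d^{-1}\sum_{j\in I_n}(v^\top\varphi_j)x_j$. Then $|P_nv_n|^2\le4|X_nv_n|^2/d\le u_n|v_n|^2$, and

$$|v_{n+1}|^2=\varsigma^2|(I-P_n)v_n|^2+|\varsigma P_nv_n-e_n|^2 .$$

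Since $\frac12|e|^2-|p|^2\le|p-e|^2\le2|p|^2+2|e|^2$, this gives

$$\varsigma^2(1-2u_n)|v_n|^2+\tfrac12|e_n|^2\le|v_{n+1}|^2\le(1+u_n)|v_n|^2+2|e_n|^2 .$$

Products of the lower factors are at least $e^{-4KL-32lL}$, and products of the upper factors are at most $e^{8lL}$. Finally, $|e_n|^2$ lies between $\frac14$ and $\frac94$ times $d^{-1}\sum_{j\in I_n}(v^\top\varphi_j)^2$. Iterating proves (5). ∎

Take $l=2$, with rows $w_n,w_n'$ at angle $\delta_n$, and fix $\kappa\in(0,\frac12]$. Call sample $j$ *separating* if one coordinate of $\varphi_j$ is zero and the other has modulus at least $\kappa$. Let $J_n$ count the separating samples in the first $n$ batches.

**Proposition 6 (Disagreements multiply).** Let $\zeta$ be a stopping time, and fix a deterministic set of *eligible* samples. On $\{n<\zeta\}$, suppose that $|w_n|,|w_n'|\in[1/K,K]$ and that, given $\mathcal F_n$, the eligible samples of batch $n$ are separating independently, each with probability at least $\kappa\delta_n$.

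**(a)** On the event of Lemma 5, for all $n<\zeta$ with $nb\le Ld$,

$$\delta_n\ge c_1\big(\delta_0^2+J_n/d\big)^{1/2},\qquad c_1=c_1(K,L,\kappa)\in(0,1].\tag{6}$$

**(b)** Suppose that $nb\le Ld$ and that the first $n$ batches contain at least $rd$ eligible samples. There are $c,C,\delta_*>0$ depending only on $K,L,\kappa,r$ such that, for $b\le cd/\log d$,

$$\mathbb P(n<\zeta,\ \delta_n<\delta_*)\le e^{-cd\delta_0}+Ce^{-c\sqrt d}.$$

*Proof.* (a) Take $v=(1/|w_n|,\pm1/|w_n'|)$, with the sign chosen so that $|V_n^\top v|\le\delta_n$. Then $|V_0^\top v|\ge K^{-2}\sin\delta_0$, and every separating sample has $|v^\top\varphi_j|\ge\kappa/K$. Apply (5).

(b) Consider a deterministic window of consecutive batches with at least $R$ eligible samples. Let $\vartheta\le\pi/2$. The probability that $\zeta$ is not reached, the angle stays at least $\vartheta$ throughout the window, and fewer than $\kappa\vartheta R/2$ of its samples are separating, is at most $e^{-\kappa\vartheta R/8}$. Indeed, once either of the first two conditions fails, replace the later indicators by independent Bernoulli variables of mean $\kappa\vartheta$. The modified count dominates a binomial variable, and Chernoff's bound applies.

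We apply this estimate to successive windows, obtaining $\vartheta$ from (6).

- Take $R=rd/4$ and $\vartheta=c_1\delta_0$. This gives $J\ge1$, except with probability $e^{-cd\delta_0}$.
- Take $R=rd/4$ and $\vartheta=c_1/\sqrt d$. This gives $J\ge J^{(0)}:=\kappa c_1r\sqrt d/8$, except with probability $e^{-c\sqrt d}$.
- Once $J\ge J^{(i)}:=4^iJ^{(0)}$, take $R_i=8\sqrt{dJ^{(i)}}/(\kappa c_1)$ and $\vartheta=c_1\sqrt{J^{(i)}/d}$. This gives $J\ge J^{(i+1)}$, except with probability $e^{-J^{(i)}}$.

Continue while $J^{(i)}<c_2d$. Then $\sum_iR_i\le16\sqrt{c_2}\,d/(\kappa c_1)\le rd/4$ for a small constant $c_2$. There are $O(\log d)$ windows, so rounding them to whole batches costs at most another $rd/4$ eligible samples. Outside the exceptional events, $J_n\ge c_2d$, and (6) gives $\delta_n\ge c_1\sqrt{c_2}$. ∎

*Proof of Theorem 4.* Cut time into blocks of $n_0$ steps, each with between $d$ and $2d$ samples. Condition on the start of a block, and divide each of the two hidden vectors by its norm at that moment. Before $\zeta$, the rescaled norms stay in $[1/K,K]$ throughout the block.

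A sample activates exactly one of the units with probability at least $\delta_n/\pi$. Given the input, $|f-y|\ge\nu/2$ with probability at least $\frac12$, and then the active unit has rescaled signal at least $1/(2K^2)$ in modulus. So Proposition 6 applies with $L=2$, $r=1$ and $\kappa=1/(2\pi K^2)$.

By part (b), the first block ends with angle at least some constant $\vartheta$, except with probability $e^{-cd\delta_0}+Ce^{-c\sqrt d}$. We may take $\vartheta\le\kappa c_1^3/2$. Suppose that a later block starts with angle at least $\vartheta$. By (6), the angle stays at least $c_1\vartheta$ during that block. The window estimate then gives at least $\kappa c_1\vartheta d/2$ separating samples, so the block ends with angle at least $c_1\sqrt{\kappa c_1\vartheta/2}\ge\vartheta$. These statements hold before $\zeta$, except with probability $Ce^{-cd}$ per block. A union bound finishes the proof, with $\delta_*=c_1\vartheta$. ∎

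## 5 Fixed Data and Deleted Examples

Theorems 2 and 3 both follow by comparing different pairs of runs, all of which have the same limit by Theorem 1.

*Proof of Theorem 2.* Replace $W(t)$ by zero when $|\theta(t)|>R_0$, which changes it with vanishing probability. Let $V^1,V^2$ be the matrices from two independent runs with weight noise of size $d^{-1/2}$, and put $\bar W=\mathbb E[V^1\mid\text{data}]$. Let $W^1,W^2$ come from two further independent runs with the noise under consideration. All four runs use the same data.

Every pair among them satisfies Theorem 1(b). Hence all cross Gram matrices tend to $M_tM_t^\top+\Sigma_t-Q$, and the Gram matrix of each run with itself tends to $M_tM_t^\top+\Sigma_t$. These matrices are bounded, so we may average over the noise in $V^1$ and $V^2$. Thus $W^j\bar W^\top$ and $\bar W\bar W^\top$ also tend to $M_tM_t^\top+\Sigma_t-Q$, and

$$(W^i-\bar W)(W^j-\bar W)^\top\to Q\,\mathbf 1_{i=j}.$$

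We finish with the second-moment argument of Diaconis and Freedman (1984). For $v\in\mathbb R^m$ put $q=v^\top Qv$, and let $\phi(v)$ be the characteristic function of the conditional law. Integrating over $x$ first gives

$$\mathbb E\big|\phi(v)-e^{-q/2}\big|^2=\mathbb E\,e^{-|v^\top(W^1-W^2)|^2/2}-2e^{-q/2}\,\mathbb E\,e^{-|v^\top(W^1-\bar W)|^2/2}+e^{-q}\to0 .\qquad∎$$

*Proof of Theorem 3.* We use the orthogonal expansion of $\mathsf F$ under the product law of $\omega$ (O'Donnell, 2014, Chapter 8). Let $\Omega_j$ be the squared norm of its degree-$j$ part, so that $\operatorname{err}_k=\sum_{j>k}\Omega_j$. If $\omega'$ is obtained by resampling each coordinate of $\omega$ independently with probability $r$, then

$$\mathrm{NS}(r):=\tfrac12\mathbb E_{\omega,\omega'}\|\mathsf F(\omega)-\mathsf F(\omega')\|^2=\sum_j\big(1-(1-r)^j\big)\Omega_j .$$

Consequently

$$(1-e^{-rk})\operatorname{err}_k\le\mathrm{NS}(r)\le\operatorname{err}_k+rk\operatorname{err}_0 .$$

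The masks differ at each position independently with probability $2r\varepsilon_d(1-\varepsilon_d)$. If $r\varepsilon_d\to0$ and $r\varepsilon_dd\to\infty$, condition 2 of Theorem 1(b) holds in probability. Since $\|\mathsf F\|$ is bounded, it follows that $\mathrm{NS}(r)\to D(t)/2$ in probability over the data.

The choice $r=(kd\varepsilon_d)^{-1/2}$ has $rk\to0$ and gives the lower bound on $\operatorname{err}_k$. The choice $r=k^{-1/2}$ has $rk\to\infty$ and gives the upper bound. If $\varepsilon_d\to0$, we may also take $r=1$, and $\mathrm{NS}(1)=\operatorname{err}_0$. The last assertion follows because $\operatorname{err}_k$ decreases in $k$. ∎

## 6 Proof Overview

The proof of Theorem 1 combines compactness, selection and uniqueness.

**Compactness.** The joint statistics of two runs are tight, and every limit solves (2)–(3) (Appendix B). This leaves the limit undetermined, since (3) also has the zero solution.

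**Selection.** Near a live state, each first-layer gate disagrees with probability at least a constant times its angle (Appendix A). Proposition 6 then shows that a perturbation above the threshold becomes macroscopic within every fixed positive time. Every limit is therefore a splitting solution (Appendix C).

**Uniqueness.** A perturbation might conceivably leave a trace in the shape of the separation, for instance by opening some directions later than others. Section 7 rules this out. All directions open at linear speed, the antisymmetric part of $Q$ vanishes, and on symmetric matrices $N_t$ is monotone and concave along rays.

## 7 Proof of the Uniqueness of the Splitting Solution

**Proposition 7.** On each interval $[0,T]$ with $0<T<T_*$, equation (3) has at most one splitting solution, and any such solution has the properties in Theorem 1(a).

Write $Q=S+A$ for the symmetric and antisymmetric parts. Then $\operatorname{Cov}(z-z')=2S$, so $S\succeq0$, and $S=0$ forces $Q=0$. We work first on an interval $(0,t_0]$, which we shorten finitely many times.

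### 7.1 Bounds on the Noise Term

An admissible pair $(h,h')$ can be realized as $(Wx,W'x)$ with $|W-W'|^2=2\operatorname{tr}S$ and $|w_i|=|w_i'|$. Put $N^{\rm sym}_t=\frac12\mathbb E[(\psi-\psi')(\psi-\psi')^\top]$, the symmetric part of $N_t$. For $t\le t_0$ and small $S$,

$$|N_t(Q)|\le C|S|^{1/2},\qquad N_t^{\rm sym}(Q)\succeq c\,\operatorname{diag}\big(S_{11}^{1/2},\dots,S_{mm}^{1/2}\big).\tag{7}$$

The first bound follows from Lemma 8(a) in Appendix A. For the second, averaging over the independent label noise gives

$$\mathbb E\big(v^\top(\psi-\psi')\big)^2\ge\nu^2\,\mathbb E\big(v^\top(\nabla F(h)-\nabla F(h'))\big)^2 .$$

On the disjoint events $\mathcal D_i$ of Lemma 8(b), the difference of gradients is $\pm\alpha_ie_i$. Moreover $\mathbb P(\mathcal D_i)\ge c\,\delta(w_i,w_i')\ge cS_{ii}^{1/2}$. This proves (7).

Stack $\mathbf z=(z,z')$ and $\boldsymbol\psi=(\psi,\psi')$. Gaussian regression gives $\mathbb E[\psi z'^\top]=\mathbb E[\psi z^\top]\Sigma^{-1}(\Sigma-Q)$ and $\mathbb E[z\psi'^\top]=(\Sigma-Q)\Sigma^{-1}\mathbb E[z\psi^\top]$. Hence, given (2), equation (3) is equivalent to

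$$\dot G=-2\lambda G-\mu\,\mathbb E[\boldsymbol\psi\mathbf z^\top+\mathbf z\boldsymbol\psi^\top]+\mu\tau\,\mathbb E[\boldsymbol\psi\boldsymbol\psi^\top].\tag{8}$$

Apply $2|pq|\le\frac\tau2p^2+\frac2\tau q^2$ to the middle term. With $C_0=2\lambda+2/\tau$, we obtain

$$\dot G\succeq-C_0G,\qquad \dot S\succeq-C_0S+\tfrac{\mu\tau}2N_t^{\rm sym}(Q).\tag{9}$$

The second inequality comes from testing (8) on vectors $(v,-v)$. Both inequalities hold at all times before $T_*$.

### 7.2 Every Direction Opens at Linear Speed

By (3) and (7), $\frac{d}{dt}\operatorname{tr}S\le C(\operatorname{tr}S)^{1/2}$. Thus $|S|\le Ct^2$, and then $|A|\le Ct^2$. By (9), $e^{C_0t}S(t)$ is nondecreasing. A splitting solution therefore has $S(t)\ne0$ for every $t>0$.

We claim that every diagonal entry of $S$ is positive on $(0,t_0]$. Suppose $S_{jj}(t_1)=0$. Then $S_{jj}$ vanishes on $[0,t_1]$, and (9) forces $\psi_j=\psi_j'$ almost surely at each $t\in(0,t_1)$.

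Fix such a $t$ and a set $\mathcal I\ni j$ of units. Since $S$ is small, with positive probability both $h+\beta$ and $h'+\beta$ lie in the cube of Lemma 8(b) and have positive coordinates exactly in $\mathcal I$. On this event,

$$0=\psi_j-\psi_j'=\alpha_j\sum_{i\in\mathcal I}\alpha_i(z_i-z_i').$$

A centered Gaussian variable that vanishes with positive probability vanishes almost surely. Taking $\mathcal I=\{j\}$ and then $\mathcal I=\{i,j\}$ for each $i$ gives $z=z'$. This contradicts $S(t)\neq0$ and proves the claim.

Now (7) and (9) give $\dot S_{jj}\ge cS_{jj}^{1/2}$ with $S_{jj}>0$, so $S_{jj}\ge ct^2$. Using (7) again, $N_t^{\rm sym}\succeq ctI$. Integrating (9) yields

$$ct^2I\preceq S(t)\preceq Ct^2I\qquad(0<t\le t_0).\tag{10}$$

### 7.3 The Antisymmetric Part Vanishes

Fix $t\le t_0$. For $r\in[0,1]$, the matrix $S+rA$ is admissible, because it is a convex combination of $Q$ and $Q^\top$. Under the corresponding law, $(z+z')/2$ and $(z-z')/2$ have covariances $\Sigma-S/2$ and $S/2$, which do not depend on $r$. Their cross covariance is $rA/2$.

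Whiten these two vectors separately and call the result $\hat z\in\mathbb R^{2m}$. The linear map from $\hat z$ to $(z,z')$ does not depend on $r$. The covariance of $\hat z$ is $I+rH$, where (10) gives

$$|H|\le C|A|/t\le Ct\le\tfrac12 .$$

The $r$-derivative of the log density of $\hat z$ is at most $C|H|(1+|\hat z|^2)$ in modulus. Differentiate under the integral and use Lemma 8(a), in which $\rho\le Ct$ and $|\hat z|\le2Y$:

$$\big|\partial_rN_t(S+rA)\big|\le\frac{C|A|}t\,\mathbb E\big[|\psi|\,|\psi-\psi'|\,(1+|\hat z|^2)\big]\le C|A| .$$

At $r=0$ the pair $(z,z')$ is exchangeable, so $N_t(S)$ is symmetric. The antisymmetric part of (3) therefore gives $|\dot A|\le C|A|$. Since $A(0)=0$, Gronwall's inequality shows that $A=0$ on $[0,t_0]$.

### 7.4 Monotonicity, Concavity, and Comparison

For symmetric $0\preceq Q\preceq\Sigma$, write

$$z=z_0+Q^{1/2}\gamma,\qquad z'=z_0+Q^{1/2}\gamma',$$

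where $z_0\sim N(0,\Sigma-Q)$ and the standard Gaussians $\gamma,\gamma'$ are independent. Then $N_t(Q)=\mathbb E\operatorname{Cov}(\psi\mid u,\xi,z_0)$. This representation has two consequences.

*Monotonicity.* Passing to a smaller $Q$ amounts to revealing a further independent Gaussian summand of $z$. This can only decrease the expected conditional covariance. So $N_t$ preserves the order $\preceq$.

*Concavity along rays.* The pair for $rQ$ is obtained by giving $\gamma$ and $\gamma'$ correlation $1-r$. Expand $v^\top\psi$ in Hermite polynomials of $\gamma$, conditionally on $(u,\xi,z_0)$, and let $p_j\ge0$ be the expected squared norm of the degree-$j$ part. Then

$$v^\top N_t(rQ)v=\sum_{j\ge1}p_j\big(1-(1-r)^j\big),$$

which is concave in $r\in[0,1]$.

Let $Q,\tilde Q$ be two splitting solutions. By (10), there is a largest $r\in(0,1]$ such that $\tilde Q\succeq rQ$ throughout $(0,t_0]$. Suppose $r<1$.

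By (7) and (10), $N_t(\epsilon Q)\succeq c\sqrt\epsilon\,tI$ and $N_t(Q)\preceq CtI$. Hence there is a fixed $\epsilon\in(0,r)$ with $N_t(\epsilon Q)\succeq2\epsilon N_t(Q)$ for all $t\le t_0$. Write $r=p\epsilon+(1-p)$ with $p\in(0,1)$. Monotonicity and concavity give

$$N_t(\tilde Q)\succeq N_t(rQ)\succeq\big(2p\epsilon+1-p\big)N_t(Q)=(r+p\epsilon)N_t(Q).$$

Let $\Phi(t,t')$ be the propagator of $\dot v=-B_tv$. Variation of constants in (3) reads

$$Q(t)=\mu\tau\int_0^t\Phi(t,t')\,N_{t'}(Q(t'))\,\Phi(t,t')^\top dt',$$

and likewise for $\tilde Q$. Therefore $\tilde Q\succeq(r+p\epsilon)Q$ on $(0,t_0]$, contradicting the choice of $r$. So $\tilde Q\succeq Q$. Exchanging the two solutions gives $\tilde Q=Q$ on $[0,t_0]$.

### 7.5 Continuation

For $0<t\le t_0$ we have $0\prec Q\prec\Sigma$, so $G\succ0$. By (9), $G$ remains positive definite afterwards. Where $G\succ0$, differentiating the Gaussian density shows that $N_t$ is locally Lipschitz in $Q$, locally uniformly in $t$. The continuation beyond $t_0$ is therefore unique. It is symmetric because $Q^\top$ solves the same equation, and it is positive definite by (9).

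Finally, $(h,h')$ has an everywhere positive density for $t>0$. So $D(t)=0$ only if $F(\cdot\,;a_t)$ is constant. This proves Proposition 7. ∎

## 8 Conclusion and Future Work

In high dimension, one gate disagreement makes further ones likely. The resulting cascade forgets how it began, so ReLU training turns vanishing perturbations into a definite amount of randomness. That amount is given by (3), and low-degree functions of the training mask cannot predict it. The gate boundary that allows clones to persist in the plane drives them apart in this regime.

**Scope and extensions.** The proofs use Gaussian inputs, label noise and a single pass over the data. Theorems 1–3 concern fixed widths, and for deep networks they stop at $T_*$, where a gate may switch on a whole region at once or the parameters may diverge. They give no rate in $d$, and we report no simulations. Theorem 3 concerns a single run and does not exclude attribution of a predictor averaged over perturbations. Theorem 4 controls an angle up to the stopping time $\zeta$; it neither bounds $\zeta$ nor guarantees low risk on a new task. Growing widths, repeated passes, adaptive optimizers and the critical window $d\delta_0\asymp1$ are not treated here.

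## Appendix A. Gate Estimates

For two parameter vectors put $\rho=|\theta-\theta'|$ and $Y=1+|\Pi x|+|\xi|$, where $\Pi$ projects onto a space of dimension $2m+m_*$ containing the rows of $W$, $W'$ and $U$. Let $\mathcal D$ be the event that some gate, in any layer, differs between the two networks.

**Lemma 8.** **(a)** Let $s(\theta)$ range over a compact set on which $\Sigma\succ0$ and $a$ is regular, and let $\rho\le1$. There is $q_0$ such that $|\psi|+|\chi|\le CY^{q_0}$, and $|\psi-\psi'|+|\chi-\chi'|\le C\rho Y^{q_0}$ outside $\mathcal D$. For every $q\ge0$,

$$\mathbb E\big[(\mathbf 1_{\mathcal D}+|\psi-\psi'|+|\chi-\chi'|)\,Y^q\big]\le C_q\,\rho .\tag{11}$$

**(b)** There are a neighborhood $\mathcal U$ of $s_0$ and constants $r_*,\rho_*,c>0$ such that the following holds whenever $s(\theta)\in\mathcal U$ and $\rho\le\rho_*$. On the cube $\max_i|h_i+\beta_i|<r_*$, each of the two networks has the form

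$$F=\text{const}+\sum_i\alpha_i\sigma(h_i+\beta_i),\qquad|\alpha_i|\ge c,$$

with its own parameters. Let $\mathcal D_i$ be the event that both first-layer preactivation vectors lie in this cube and that their gates differ exactly at unit $i$. Then $\mathbb P(\mathcal D_i)\ge c\,\delta(w_i,w_i')$.

*Proof.* (a) For a fixed gate pattern, $\psi$ and $\chi$ are polynomials in $(h,a,y)$. This gives the pointwise bounds and reduces (11) to the term $\mathbf 1_{\mathcal D}$.

Corresponding preactivations differ by at most $C\rho Y$. So on $\mathcal D$, one of the affine functions $\Lambda$ in the definition of regularity satisfies $|\Lambda(h)|\le C\rho Y$. Write $\Lambda(h)=l_0+l_1\gamma$, where $l_1\ge0$ and $\gamma$ is a standard Gaussian coordinate of $\Pi x$. Compactness gives $|l_0|+l_1\ge c_0>0$. We claim that

$$\mathbb E\big[Y^q\mathbf 1\{|\Lambda|\le\epsilon\}\big]\le C_q\epsilon\qquad\text{for all }\epsilon>0 .$$

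We may assume $\epsilon<c_0/4$ and $l_1>0$. The event confines $\gamma$ to an interval of length $2\epsilon/l_1$. Either $l_1\ge c_0/2$, or $|l_0|\ge c_0/2$ and $1/l_1\le4|\gamma|/c_0$ throughout that interval. The claim follows because $(1+|\gamma|)^{q+1}e^{-\gamma^2/2}$ is bounded and the other Gaussian coordinates are independent of $\gamma$.

Splitting according to $j=\lceil Y\rceil\le2Y$ now gives

$$\mathbb E\big[Y^q\mathbf 1\{|\Lambda|\le C\rho Y\}\big]\le\sum_{j\ge1}\frac8{j^3}\,\mathbb E\big[Y^{q+3}\mathbf 1\{|\Lambda|\le C\rho j\}\big]\le C\rho .$$

(b) The local form of $F$ follows from liveness and continuity. Let $\delta=\delta(w_i,w_i')>0$, and write $x=\gamma w_i/|w_i|+x_\perp$. Given $x_\perp$, gate $i$ of the first network switches at $\gamma_0=-\beta_i/|w_i|$. Gate $i$ of the second switches at a point $\gamma_1(x_\perp)$, which is Gaussian with standard deviation $\tan\delta$.

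Since $\operatorname{Cov}(h)\succeq\Sigma$, there is a uniform $p_0>0$ such that, with probability at least $p_0$ over $x_\perp$, all the other first-layer preactivations of the first network lie in $(r_*/3,2r_*/3)$ at $\gamma=\gamma_0$. Remove the events $\{|\gamma_1-\gamma_0|<p_0\delta/4\}$ and $\{|\Pi x_\perp|>R\}$. For a large constant $R$, each has probability at most $p_0/4$.

On what remains, $p_0\delta/4\le|\gamma_1-\gamma_0|\le C\rho$. If $\rho_*$ is small, every $\gamma$ strictly between $\gamma_0$ and $\gamma_1$ then produces $\mathcal D_i$. The variable $\gamma$ is independent of $x_\perp$, and its density is bounded below on this interval. ∎

## Appendix B. The Limiting Equations

**Well-posedness.** Realize $(M,\Sigma)$ by the weight matrix $(M,\Sigma^{1/2})$, padded with zero columns. The matrix square root is locally Lipschitz on positive definite matrices, so (11) shows that the right side of (2) is locally Lipschitz. Realizing two runs through $G^{1/2}$ shows in the same way that $\mathbb E[\psi\psi'^\top]$, the other terms of (8), and $\mathbb E(F-F')^2$ are continuous in the joint statistics, even where $G$ is singular.

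Suppose there is one hidden layer. The squared norm of the output weights and output bias has derivative at most $-2\mu\,\mathbb E[(F-y)F]\le\frac12\mathbb Ey^2$, so it is bounded on bounded time intervals. On such an interval, $|\psi|\le C(1+|h|+|\beta|+|y|)$, and $\psi$ is also the gradient in $\beta$. Thus $|M|^2+\operatorname{tr}\Sigma+|\beta|^2$ grows at most exponentially. The computation behind (9) gives $\Sigma_t\succeq e^{-C_0t}\Sigma_0$. Hence $T_*=\infty$.

**Lemma 9.** Under the standing hypotheses of Theorem 1, the joint statistics of the two runs are tight on $[0,T]$, with continuous limits. In every limit, both marginals equal $s_t$, and $WW'^\top=M_tM_t^\top+\Sigma_t-Q(t)$ for a possibly random admissible solution $Q$ of (3).

*Proof.* Stack $W(I-U^\top U)$ and $W'(I-U^\top U)$ into a matrix $\mathbf Z$, and put $G=\mathbf Z\mathbf Z^\top$. The joint statistics are $\mathbf s=(M,M',a,a',G)$. Stop when either marginal leaves a compact neighborhood of $\{s_t:t\le T\}$ inside the domain of (2).

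With $\mathbf z_j=\mathbf Z_nx_j$, $\boldsymbol\psi_j=(\omega_j\psi_j,\omega_j'\psi_j')$ and $\varsigma=1-\eta\lambda$, the exact update is

$$G_{n+1}=\varsigma^2G_n-\frac{\varsigma\tau}d\sum_{j\in I_n}\big(\boldsymbol\psi_j\mathbf z_j^\top+\mathbf z_j\boldsymbol\psi_j^\top\big)+\frac{\tau^2}{d^2}\sum_{j,j'\in I_n}\boldsymbol\psi_j\boldsymbol\psi_{j'}^\top\;x_j^\top(I-U^\top U)x_{j'} .$$

Since $b=o(d)$, the singular value bound shows that, with probability tending to one, all the matrices $d^{-1}X_n(I-U^\top U)X_n^\top$ are within $o(1)$ of the identity in operator norm. Also $\eta\to0$. Up to errors whose sum before the stop tends to zero in probability,

$$\mathbf s_{n+1}-\mathbf s_n=\frac\tau d\sum_{j\in I_n}\Xi_j .$$

The $G$-component of $\Xi_j$ is $-2\lambda G_n-\boldsymbol\psi_j\mathbf z_j^\top-\mathbf z_j\boldsymbol\psi_j^\top+\tau\boldsymbol\psi_j\boldsymbol\psi_j^\top$. Its other components are $-\lambda M_n-\omega_j\psi_j(Ux_j)^\top$, $-\lambda a_n-\omega_j\chi_j$, and their primed versions.

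Given $\mathcal F_n$, the $\Xi_j$ in batch $n$ are independent and have bounded second moments. Doob's inequality therefore lets us replace them by their conditional means, at a total cost of order $d^{-1/2}$ in probability. If $\omega_j=\omega_j'$, the conditional mean is $\mathcal V_0(\mathbf s_n)+\omega_j\mathcal V_1(\mathbf s_n)$, where $\mathcal V_0$ collects the decay terms and $\mathcal V_1$ is continuous. The remaining $o(d)$ samples contribute $o(1)$.

The stopped paths are thus uniformly close to paths with a common Lipschitz constant, which gives tightness. Since the mask has density $\mu$, every limit solves $\dot{\mathbf s}=\mathcal V_0+\mu\mathcal V_1$ up to the stop. Its marginals solve (2), so they equal $s_t$, and the stop does not occur by time $T$. Its $G$-component solves (8), which is (3). Finally, $Q(0)=0$ because $|\theta_0-\theta_0'|\to0$. ∎

## Appendix C. Proof of the Separation Theorem

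*Parts (a) and (b).* Fix $t>0$ so small that $s_{t'}$ stays in the interior of $\mathcal U$ for $t'\le t$. Let $\zeta$ be the first step at which $s(\theta_n)\notin\mathcal U$ or $|\theta_n-\theta_n'|>\rho_*$. Apply Proposition 6 to $w_i$ and $w_i'$, with $\varphi_j=\tau(\omega_j\psi_{j,i},\omega_j'\psi_{j,i}')$. The eligible samples are those kept in both runs, and they have density $\mu$.

On $\mathcal D_i$, one of $\psi_i,\psi_i'$ is zero, and the other is a residual multiplied by a coefficient of modulus at least $c$. Given the input, that residual has modulus at least $\nu/2$ with probability at least $\frac12$. Lemma 8(b) therefore verifies the hypothesis of Proposition 6 for some constant $\kappa$.

Under condition 1, Proposition 6(b) shows that with probability tending to one, either $\zeta\le t/\eta$ or the angle at time $t$ is at least a constant $\delta_*(t)>0$.

Under condition 2, take any $i$. Before $\zeta$, a sample kept in exactly one run is separating with conditional probability at least $c$. It suffices that all first-layer preactivations of that run lie in $(0,r_*)$ and that its residual has modulus at least $\nu/2$. The number of samples kept in exactly one run by time $t/2$ tends to infinity. So, unless $\zeta$ has occurred, with probability tending to one $J\ge1$ at that time, and (6) gives an angle of at least $c_1/\sqrt d$. Restarting Proposition 6(b) at time $t/2$ yields the same alternative as before.

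By Lemma 9, $s(\theta_n)$ stays in $\mathcal U$ up to time $t$ with probability tending to one. In both cases, therefore, $\sup_{t'\le t}|\theta(t')-\theta'(t')|\ge c(t)>0$ with probability tending to one. In any limit, the squared distance between the runs is $2\operatorname{tr}Q$. Letting $t$ run through a sequence tending to zero shows that every limit in Lemma 9 is almost surely a splitting solution.

Perturbations satisfying condition 1 exist, so a splitting solution exists. Proposition 7 gives the rest of (a). Uniqueness of the limit gives convergence in probability, and continuity of $\mathbb E(F-F')^2$ in the joint statistics completes (4).

*Part (c).* Put $\rho_n=|\theta_n-\theta_n'|$. Apply Lemma 5 to $V=W-W'$, and apply the Cauchy–Schwarz inequality to the recursion for $a-a'$. With probability tending to one, for all $n\le T/\eta$,

$$\rho_n^2\le C\rho_0^2+\frac Cd\sum_{j\le nb}\big(|\psi_j-\psi_j'|^2+|\chi_j-\chi_j'|^2\big).$$

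Let $\zeta$ now be the first step at which $\rho_n>C_1\rho_0$ or $s(\theta_n)$ leaves the compact neighborhood used in Lemma 9. By (11), the probability of a gate disagreement in a batch $n<\min\{\zeta,T/\eta\}$ is at most $CC_1d\rho_0\to0$.

If there is no such disagreement, Lemma 8(a) bounds the term of each sample $j\in I_n$ by $C\rho_n^2Y_j^{2q_0}$. The $Y_j$ are independent and identically distributed, so $d^{-1}\sum_jY_j^{2q_0}\le C$ with probability tending to one. The discrete Gronwall inequality then gives $\rho_n\le C_2\rho_0$ for $n\le\min\{\zeta,T/\eta\}$, with $C_2$ independent of $C_1$. Choosing $C_1>C_2$ and using Lemma 9 shows that $\zeta>T/\eta$ with probability tending to one. ∎

If $\sigma$ is replaced by an activation with bounded first and second derivatives, the pointwise bound $C\rho Y^{q_0}$ holds on every sample. The same Gronwall argument then gives $\rho_n\le C\rho_0$ for every $\rho_0\to0$, as long as the parameters stay bounded.
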